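# Gaussian tails for stochastic gradient Langevin averages from the output alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normalizer computed from the Poisson equation gives relative Gaussian tails for stochastic gradient Langevin averages beyond the Cramér radius $T^{1/6}$, where $T=m\eta$ is the observation time. Its computation requires auxiliary gradient queries. We determine the radius attainable when only the values $h(X_0),\dots,h(X_{m-1})$ are available. Uniformly over strongly dissipative models, the answer is
$$r\asymp \sqrt T/\log T .$$

The signed root of a blockwise empirical likelihood ratio attains this order at every small step size, without solving a Poisson equation. Conversely, when $\eta\le T^{-1/4}$, no statistic of the output that follows the standardized average can exceed a constant multiple of this radius. Beyond it, the error probability of a one-sided test varies by a factor of at least $\exp(T^{3/4})$ among smooth two-dimensional models with the same target.

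The converse rests on a positivity obstruction. Relative calibration forces conditional time averages to equal their linear-response approximations. A hidden coordinate encodes a nonnegative functional whose linear-response approximation is negative.

**Keywords.** Stochastic gradient Langevin dynamics, Cramér-type moderate deviations, empirical likelihood, linear response, lower bounds.

**Contents**

1. Introduction
2. Model and main results
3. Concentration and decoupling with logarithmic gaps
4. A signed-root comparison for independent blocks
5. The block statistic on the original chain
6. Relative calibration forces a linear response
7. A hidden coordinate and the positivity obstruction
8. Scope of the results

## 1 Introduction

Write $\overline\Phi=1-\Phi$. For a studentized average over time $T$, the ratio of the tail at $r$ to $\overline\Phi(r)$ usually contains a term of order $r^3/\sqrt T$. A normalizer built from the Poisson equation removes this restriction, but it needs access to the model. We ask how far a relative Gaussian approximation can extend when only the values being averaged have been recorded.

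Lu, Tan and Xu [LTX22] and Fan, Hu and Xu [FHX24] used the Poisson normalizer for the Euler–Maruyama scheme. Dai, Fan and Lu [DFL26] used it for stochastic gradient Langevin dynamics (SGLD). Sun [Sun26] computed a corrected normalizer and a bias term from auxiliary gradient queries. His approximation holds on $[0,r]$ if $r^4\log(T+e)/T\to0$ and $r\eta^2\sqrt T\to0$, which permits $r=o(\eta^{-2/3}[\log(1/\eta)]^{-1/6})$.

For statistics computed from $n$ dependent observations alone, block self-normalization was studied by Chen, Shao, Wu and Xu [CSWX16] and by Gao, Shao and Shi [GSS22]. Jirak [Jir26] recently reached the radius $n^{1/6}$ for a studentized sum under geometric dependence. We know of no earlier bound on the radius that applies to all statistics of a Langevin output.

Theorem 2.3 shows that the optimal radius has order $\sqrt T/\log T$. Thus auxiliary queries are unnecessary well past $T^{1/4}$, while the full moderate range $o(\sqrt T)$ cannot be reached from the output. For the target in [Sun26], one additional coarse chain gives $r=o(\eta^{-1}[\log(1/\eta)]^{-1/2})$.

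The statistic is Owen's empirical likelihood [Owe88], in the dual form of Mykland [Myk95], applied to blocks as in Kitamura [Kit97]. The good tail behavior of likelihood roots for independent data is a familiar phenomenon [Myk99, RRY03]; we prove the finite version that we need. To transfer it across gaps of length $O(\log T)$, we use coupling by change of measure, following Arnaudon, Thalmaier and Wang [ATW06].

The main new step is the converse. It begins with the classical idea of differentiating the level of a similar test in a nuisance direction; see [LR05, Chapter 4] for similar tests. Suppose rejection displaces the average by $\lambda$. We show that it must displace the average of every smooth observable by $\lambda$ times its linear response, up to a negative power of $T$. A nonnegative functional with memory $j$ can have mean $e^{-O(j)}$ and logarithmic response $-cj$. Taking $j$ of order $\log T$ forces $\lambda=O(1/\log T)$. We extract such functionals from smooth two-dimensional models by a Fourier expansion.

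Sections 3–5 analyze the statistic. Sections 6 and 7 prove the converse.

## 2 Model and main results

Consider the chain in $\mathbb R^d$
$$X_{k+1}=X_k+\eta b(X_k)+\eta Z_{k+1}+\sqrt{\eta\delta}\,\xi_{k+1},\qquad X_0=x_0,\qquad T=m\eta. \tag{1}$$
The $\xi_k$ are standard Gaussian vectors, the $Z_k$ are identically distributed, and all are independent.

**Assumption 2.1** (Trajectory class)**.** Fix positive constants $\kappa,L,M,\delta,\sigma_*$. The drift is $L$-Lipschitz and
$$\langle b(x)-b(y),x-y\rangle\le-\kappa|x-y|^2 .$$
The observable $h$ is $1$-Lipschitz. The innovation is $Z=B+\tau G'$, where $\mathbb EB=0$, $|B|\le M$, $0\le\tau\le M$, and $G'$ is an independent standard Gaussian vector. Moreover,
$$\eta\le\eta_0:=\min(1/2,\kappa/L^2),\qquad d+|x_0|^2+|b(0)|^2\le\sqrt T,\qquad \sigma\ge\sigma_*,$$
with $\sigma$ defined below.

The map $\Psi(x)=x+\eta b(x)$ has Lipschitz constant at most $q=1-\kappa\eta/2$. Hence the kernel $P$ has a unique invariant law $\rho$. Put
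$$\theta=\rho h,\qquad \sigma^2=\eta\sum_{k\in\mathbb Z}\operatorname{Cov}_\rho(h(X_0),h(X_k)),\qquad \bar h=\frac1m\sum_{k<m}h(X_k),$$
and $W(t)=\sqrt T(\bar h-t)/\sigma$. Unless stated otherwise, constants $c,C$ depend only on the five constants of the class and may change between lines. The time $T$ is always sufficiently large.

### 2.1 Output statistics and the optimal radius

An *output statistic* $R(t)$ is a measurable, possibly randomized function of $h(X_0),\dots,h(X_{m-1})$ and a proposed target $t$. It may depend on $\eta,m,h$ and the class constants.

**Definition 2.2** (Gaussian radius)**.** Let $T\to\infty$ and $r\to\infty$, with $r\le\sqrt T$. A statistic *has Gaussian radius $r$* if, uniformly over the class and for both signs,
$$\sup_{0\le x\le r}\left|\frac{\mathbb P(\pm R(\theta)>x)}{\overline\Phi(x)}-1\right|\to0, \tag{2}$$
$$\mathbb P\bigl(|R(\theta)-W(\theta)|>r/2\bigr)=o(\overline\Phi(r)). \tag{3}$$

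Some condition such as (3) is necessary, since an independent Gaussian variable satisfies (2).

**Theorem 2.3** (Optimal radius from the output)**.**

(i) There is $c>0$ such that an explicit nonrandomized output statistic has Gaussian radius $c\sqrt T/\log T$, for any steps $\eta\le\eta_0$.

(ii) Let $\delta=1$, $\kappa=\sigma_*=1/2$, $L=2$ and $\eta\le T^{-1/4}$. There is an absolute $C$ such that no output statistic has a Gaussian radius $r\ge C\sqrt T/\log T$.

(iii) In the setting of (ii), no statistic of the states $X_0,\dots,X_{m-1}$ has a Gaussian radius $r\ge C\sqrt{T/\log T}$.

Section 7.3 proves the theorem. The step restriction in (ii) follows from the condition $r\eta^2\sqrt T\to0$ of [Sun26].

### 2.2 The block statistic

Choose a gap length $g$ and a block length $\ell$, both multiples of $\eta$, with
$$A_0\log T\le g\le\ell\le\sqrt T. \tag{4}$$
Here $A_0$ is a large constant of the class. Put $n=\lfloor T/(g+\ell)\rfloor$, so that $n\asymp T/\ell$. For $1\le i\le n$, let $H_i$ be the average of $h(X_k)$ over
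$$(i-1)(g+\ell)+g\le k\eta<i(g+\ell).$$
Let $D_i(t)$ be $H_i-t$ clipped to $[-1,1]$, and define
$$\Lambda_t(\lambda)=\sum_{i=1}^n\log(1+\lambda D_i(t)),\qquad R(t)=\operatorname{sign}\Big(\sum_iD_i(t)\Big)\Big(2\max_{|\lambda|\le1/2}\Lambda_t(\lambda)\Big)^{1/2}. \tag{5}$$
Evaluation takes one pass through the output and one scalar concave maximization.

**Theorem 2.4** (Finite bounds for the block statistic)**.** Under Assumption 2.1 and (4),
$$\left|\frac{\mathbb P(\pm R(\theta)>x)}{\overline\Phi(x)}-1\right|\le C(1+x)\sqrt{\frac\ell T},\qquad 0\le x\le \frac{c\sqrt T}{\ell}. \tag{6}$$
For $1\le u\le c\sqrt T/\ell$, put $\varepsilon_u=\sqrt{g/\ell}+u\ell/\sqrt T$. With probability at least $1-Ce^{-u^2}$, for all $t,t'$ within $u/\sqrt T$ of $\theta$,
$$|R(t)-W(t)|\le Cu\varepsilon_u,\qquad |R(t)-R(t')|\le C\sqrt T\,|t-t'|. \tag{7}$$

**Corollary 2.5** (Intervals of the usual length)**.** Let $1\le r=o(\sqrt T/\log T)$. Choose $g\asymp\log T$ and $\ell$ with $g/\ell\to0$ and $r\ell/\sqrt T\to0$. Uniformly for $1\le x\le r$, the set $\{t:|R(t)|\le x\}$ is an interval with noncoverage probability $2\overline\Phi(x)(1+o(1))$. Its endpoints are $\bar h\pm(1+o_{\mathbb P}(1))x\sigma/\sqrt T$.

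*Proof.* For $x\ge0$, the inequality $\pm R(t)>x$ holds exactly when $\Lambda_t(\pm\lambda)>x^2/2$ for some $0<\lambda\le1/2$. Thus $R$ is nonincreasing, and (6) gives the coverage. For the endpoints, apply (7) with $u=\omega x$, where $\omega\to\infty$ so slowly that $\omega\varepsilon_{\omega r}\to0$. Both proposed endpoints lie within $u/\sqrt T$ of $\theta$ with probability tending to one, by Lemma 3.1. □

The target in [Sun26] is $\theta_\eta=\pi_\eta h$, where $\pi_\eta$ is invariant for
$$L_\eta=b\cdot\nabla+\tfrac12(\delta I+\eta\Sigma):D^2,\qquad \Sigma=\operatorname{Cov}Z.$$
We reach it by Richardson extrapolation [TT90]. Let $K\ge2$ be an integer with $K\eta\le\eta_0$, and take $T,g,\ell$ to be multiples of $K\eta$. Run an independent chain for time $T$ with step $K\eta$, averaging $K$ gradient samples per step. Write $H_i^\circ$ for its block averages. Define $R^*$ by (5), with $H_i$ replaced by $(KH_i-H_i^\circ)/(K-1)$.

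**Corollary 2.6** (The modified diffusion mean)**.** Fix a model that satisfies Assumption 2.1 for all small $\eta$ and large $T$. Suppose $b,h\in C^8$ have bounded derivatives of orders one through eight. If
$$r\to\infty,\qquad r\le c\sqrt T/\ell,\qquad Kr\eta^2\sqrt T\to0,$$
then $R^*(\theta_\eta)$ satisfies the limit in (2). The choices $K=2$, $\ell\asymp\log T$ and $T\asymp\eta^{-2}\log(1/\eta)$ permit every
$$r=o\bigl(\eta^{-1}[\log(1/\eta)]^{-1/2}\bigr).$$

The two chains use $2m$ gradient samples in total.

### 2.3 The obstruction

Take the class in Theorem 2.3(ii). For $d=1,2$, let $\mathcal N_d$ consist of its $d$-dimensional members with
$$h(x)=x^1,\qquad Z=0,\qquad x_0=0,\qquad \theta=0,\qquad |b(0)|\le1,\qquad \|D^jb\|_\infty\le B_j\quad(j\ge1).$$
The $B_j$ are absolute constants fixed in Section 6. Write $\mathbb E_0$ for expectation under the drift $b(x)=-x$.

**Theorem 2.7** (Variation of the level)**.** There is an absolute $C_0$ with the following property. Let $\eta\le T^{-1/4}$, and let $\varphi$ be a measurable function of the output with values in $[0,1]$ and $\alpha:=\mathbb E_0\varphi\ge e^{-T}$.

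(i) If $\mathbb E_0[\varphi\bar h]\ge C_0\alpha/\log T$, then some model in $\mathcal N_2$ has $\mathbb E\varphi>\alpha\exp(T^{3/4})$.

(ii) If $\mathbb E_0[\varphi\bar h]\ge C_0\alpha/\sqrt{\log T}$, then some model in $\mathcal N_1$ has this property.

Both assertions also hold with $\theta_\eta=0$ in place of $\theta=0$ in the definition of $\mathcal N_d$.

## 3 Concentration and decoupling with logarithmic gaps

Combine the two Gaussian terms in (1). With $\vartheta=\delta+\eta\tau^2$ and standard Gaussian $G_k$,
$$X_{k+1}=\Psi(X_k)+\eta B_{k+1}+\sqrt{\eta\vartheta}\,G_{k+1}.$$
A variable $V$ has *proxy* $v$ if $\mathbb Ee^{s(V-\mathbb EV)}\le e^{vs^2/2}$ for all real $s$.

**Lemma 3.1** (Weighted sums)**.** Start the chain from $x_0$ or from $\rho$, and let $f$ be $1$-Lipschitz. Then $f(X_k)$ has proxy $C$, and a finite sum $\eta\sum_kw_kf(X_k)$ has proxy $C\eta\sum_kw_k^2$. Furthermore,
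$$|\mathbb Ef(X_k)-\rho f|\le CT^{1/4}q^k,\qquad \mathbb P(|X_k|>T)\le e^{-cT^2}.$$
Finally, $\sigma\le C$, and a stationary block average has variance $\sigma^2/\ell+O(\ell^{-2})$.

*Proof.* As a function of the $j$th noise increment, the weighted sum has Lipschitz constant $c_j=\eta\sum_{k\ge j}|w_k|q^{k-j}$. Gaussian concentration and Hoeffding's lemma give its $j$th Doob difference the conditional proxy $c_j^2(\eta\vartheta+\eta^2M^2)$. Young's convolution inequality gives $\sum c_j^2\le(2/\kappa)^2\sum w_k^2$. For $f(X_k)$ the constants are $q^{k-j}$, whose squares sum to at most $C/\eta$. Sending the starting time to $-\infty$ gives the stationary case.

Convexity gives $|\Psi(x)|^2\le q|x|^2+\eta^2|b(0)|^2/(1-q)$. Iteration yields $\mathbb E|X_k|^2+\rho|x|^2\le C\sqrt T$. Contraction and the proxy of $|X_k|$ now prove the displayed bounds.

The stationary covariance at lag $k\ge0$ is $\operatorname{Cov}_\rho(h,P^kh)$. Its absolute value is at most $Cq^k$, because $\operatorname{Lip}(P^kh)\le q^k$. Hence $\sigma\le C$. The variance of $\ell$ times a block average differs from $\sigma^2\ell$ by at most $C\eta^2\sum_kkq^k\le C$. □

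A logarithmic gap gives only a polynomially small error in total variation, which would swamp the tails under study. The next lemma makes that error multiplicative.

**Lemma 3.2** (Relative decoupling)**.** Let $H'=(H_1',\dots,H_n')$ consist of independent stationary block averages. For every Borel set $E\subset\mathbb R^n$,
$$e^{-1/T}\mathbb P(H'\in E)-e^{-T}\le\mathbb P(H\in E)\le e^{1/T}\mathbb P(H'\in E)+e^{-T}.$$

*Proof.* Call a gap and the following block a period. Take independent variables $V_i'\sim\rho$, independent of the noise. During period $i$, run a chain $X'$ from $V_i'$ with the noise of that period. Its block averages have the law of $H'$. Put $V_1=x_0$, and let $V_{i+1}$ be the terminal state of $X'$ in period $i$.

We define predictable shifts $\omega_k$, which vanish in the blocks. They also vanish in gap $i$ unless $|V_i-V_i'|\le2T$. In that case, start $\widetilde X$ from $V_i$ and drive it by $B_{k+1}$ and $G_{k+1}+\omega_k$. Put $N=\lfloor g/(2\eta)\rfloor$, and take $\omega_k=0$ before the last $N$ steps of the gap. When $j\le N$ steps remain, take
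$$\sqrt{\eta\vartheta}\,\omega_k=-\{\Psi(\widetilde X_k)-\Psi(X_k')\}/j.$$
By induction, the distance between the chains with $j$ steps remaining is at most $(j/N)\,2Te^{-\kappa g/4}$. They therefore meet at the end of the gap. Summing over all gaps, for large $A_0$,
$$\sum_k|\omega_k|^2\le\frac{4nT^2e^{-\kappa g/2}}{N\eta\vartheta}\le T^{-4}.$$

Set $\mathcal E=\exp\{-\sum\omega_k\cdot G_{k+1}-\frac12\sum|\omega_k|^2\}$. Under $\mathcal E\,d\mathbb P$, the shifted noise has the original law. Let $\widetilde H$ be the block averages of the chain started from $x_0$ with this noise. Then
$$\mathbb P(H\in E)=\mathbb E[\mathcal E;\widetilde H\in E].$$
If all $|V_i-V_i'|\le2T$, induction over the periods gives $\widetilde H=H'$. By Lemma 3.1, this fails with probability at most $2Te^{-cT^2}$. The bound on the shifts gives $\mathbb E\mathcal E^2\le2$ and $\mathbb P(|\log\mathcal E|>1/T)\le2e^{-T^2/8}$. Split the expectation according to these two exceptional events, and use Cauchy–Schwarz on their union. □

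## 4 A signed-root comparison for independent blocks

**Proposition 4.1** (Independent bounded observations)**.** Let $D_1,\dots,D_n$ be independent copies of $D$, where
$$|D|\le1,\qquad \mathbb ED=0,\qquad \mathbb ED^2=s^2>0,\qquad \mathbb Ee^{D^2/(K_0s^2)}\le K_0.$$
Define $\Lambda$ and $R$ as in (5). There are $c,C$ depending only on $K_0$ such that
$$\left|\frac{\mathbb P(\pm R>x)}{\overline\Phi(x)}-1\right|\le C\frac{1+x}{\sqrt n},\qquad 0\le x\le cs\sqrt n.$$

*Proof.* By symmetry and right continuity, it suffices to treat the upper tail at $x>0$. Note that $x\le c\sqrt n$.

*One likelihood ratio.* For $0<\lambda\le1/4$, let $\mathbb Q$ be the product probability with density $e^{\Lambda(\lambda)}$. Taylor's formula gives
$$\mathbb E_{\mathbb Q}\log(1+\lambda D)=\tfrac12\lambda^2s^2\{1+O(\lambda s)\},$$
and this mean lies between $\frac25\lambda^2s^2$ and $\frac23\lambda^2s^2$. We may therefore choose $\lambda\asymp x/(s\sqrt n)$ such that $\zeta=\Lambda(\lambda)-x^2/2$ is centered under $\mathbb Q$. Its variance is $v^2=x^2\{1+O(x/\sqrt n)\}$.

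The Berry–Esseen theorem bounds the Kolmogorov error of $\zeta/v$ by $C/\sqrt n$. Put $I(v)=e^{v^2/2}\overline\Phi(v)\asymp(1+v)^{-1}$. Integration by parts yields
$$\mathbb P(\zeta>0)=e^{-x^2/2}\mathbb E_{\mathbb Q}[e^{-\zeta};\zeta>0]=e^{-x^2/2}\{I(v)+O(n^{-1/2})\}.$$
Since $I$ decreases and $vI(v)$ increases, $I(v)/I(x)=1+O(x/\sqrt n)$. Also $\{\zeta>0\}\subset\{R>x\}$. It remains to prove
$$\mathbb P(R>x,\ \zeta\le0)\le Cn^{-1/2}e^{-x^2/2}. \tag{8}$$

*The gain from maximization.* Put $\psi(y)=\log(1+y)-y/(1+y)$, so that $y^2/4\le\psi(y)\le y^2$ for $|y|\le1/4$. Define
$$A=\sum_i\psi(\lambda D_i)-x^2/2.$$
Then $\mathbb E_{\mathbb Q}A=0$ and $|\mathbb EA|\le Cx^3/\sqrt n$. The summands are subexponential on the scale $x^2/n$. For small $c$, Bernstein's inequality gives $\mathbb P(|A|\ge x^2/64)\le2e^{-c'n}$, with $c'$ independent of $c$. This is within the bound (8).

Suppose $|A|<x^2/64$. Then $\lambda^2\sum D_i^2\ge x^2/4$. For $w\ge2$, consider
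$$J(w)=w\{\Lambda(1/w)-x^2/2\},\qquad J''(w)=-w^{-3}\sum_i\frac{D_i^2}{(1+D_i/w)^2}.$$
At $w_0=1/\lambda$ we have $J(w_0)=\zeta/\lambda$ and $J'(w_0)=A$. On $[w_0/2,3w_0/2]$ we have $J''\le-\lambda x^2/32$. Hence $J'$ vanishes in this interval, and concavity gives
$$\max J\le\frac\zeta\lambda+\frac{16A^2}{\lambda x^2}.$$
The event $R>x$ implies $\max J>0$. With $\widetilde A=\sqrt n\,A/x^2$, it therefore implies
$$\zeta>-16x^2\widetilde A^2/n. \tag{9}$$

*A second tilt.* For every interval $E$ and $0\le j\le\sqrt n$, we claim that
$$\mathbb Q(\zeta\in E,\ |\widetilde A|\ge j)\le Ce^{-c''j^2}\bigl(|E|/x+n^{-1/2}\bigr). \tag{10}$$
Write $\widetilde A=n^{-1/2}\sum a_i$, where the $a_i$ are $\mathbb Q$-centered and $|a_i|\le C(1+D_i^2/s^2)$. Tilt $\mathbb Q$ by $e^{\pm\epsilon j\widetilde A}$, with a small fixed $\epsilon$. The normalizing constant is at most $e^{C\epsilon^2j^2}$.

The new law is a product, and each marginal density differs from one by $O(\epsilon)$ in $L^2(\mathbb Q)$. By Cauchy–Schwarz, $\log(1+\lambda D)/(\lambda s)$ still has variance bounded below and third absolute moment bounded above. Berry–Esseen thus bounds the new probability of $\{\zeta\in E\}$ by $C(|E|/x+n^{-1/2})$. Undoing the tilt on $\{\pm\widetilde A\ge j\}$ contributes the factor $e^{-\epsilon j^2+C\epsilon^2j^2}$. This proves (10).

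Apply (9) and (10) on the sets $\{j\le|\widetilde A|<j+1\}$. The remaining probability in (8) is at most
$$Ce^{-x^2/2}\sum_{j\ge0}\exp\Big\{\frac{16x^2(j+1)^2}{n}-c''j^2\Big\}\Big(\frac{x(j+1)^2}{n}+\frac1{\sqrt n}\Big).$$
For small $c$ the sum is $O(n^{-1/2})$. □

## 5 The block statistic on the original chain

### 5.1 Relative tails and the local expansion

*Proof of Theorem 2.4.* The variable $H_1'-\theta$ is centered, with proxy $C/\ell$ and variance $\sigma^2/\ell+O(\ell^{-2})$. Let $D$ be its clipped value. Clipping changes the first two moments by $O(e^{-c\ell})$, which is $O(T^{-4})$ for large $A_0$.

Put $\mu=\mathbb ED$, and reweight the law of $D$ by $1-\mu(D-\mu)/\operatorname{Var}D$. The new law is centered, and the density of its $n$-fold product is $e^{O(T^{-2})}$. It satisfies Proposition 4.1 with $s^2\asymp1/\ell$ and a fixed $K_0$. Thus $s\sqrt n\asymp\sqrt T/\ell$. Lemma 3.2 transfers the estimate to the chain. Since $e^{-T}/\overline\Phi(x)\le1/T$ in the stated range, (6) follows.

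For (7), we use the following four bounds, which hold together with probability at least $1-Ce^{-u^2}$:
$$\Big|\ell\sum_i(H_i-\theta)\Big|\le Cu\sqrt T,\qquad \Big|T(\bar h-\theta)-\ell\sum_i(H_i-\theta)\Big|\le Cu\sqrt{Tg/\ell},$$
$$\Big|\frac\ell n\sum_iD_i(\theta)^2-\sigma^2\Big|\le C\Big(\frac1\ell+\frac u{\sqrt n}\Big),\qquad \sum_i\big(|H_i-\theta|-\tfrac12\big)_+\le\frac{Cu^2}\ell.$$
The first two follow from Lemma 3.1. Indeed, the unused time is $T-n\ell\le3Tg/\ell$, and the accumulated initial bias is $O(T^{1/4})$. For the last two, Lemma 3.2 lets us use independent blocks. The third is then Bernstein's inequality. The fourth follows from
$$\mathbb E\exp\{c\ell(|H_1'-\theta|-\tfrac12)_+\}\le1+1/n.$$

Write $S(t)=\sum D_i(t)$ and $V(t)=\sum D_i(t)^2$. If $|t-\theta|\le u/\sqrt T$, the fourth bound controls the total effect of clipping on $S(t)$. Also $|V(t)^{1/2}-V(\theta)^{1/2}|\le\sqrt n\,|t-\theta|$. Consequently
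$$\ell S(t)=T(\bar h-t)+O(u\varepsilon_u\sqrt T),\qquad |S(t)|\le Cu\sqrt T/\ell,$$
$$V(t)\asymp T/\ell^2,\qquad V(t)=\sigma^2T\ell^{-2}\{1+O(\varepsilon_u)\}.$$
On $[-1/2,1/2]$ we have $\Lambda_t''\le-\frac49V(t)$ and $\Lambda_t(\lambda)=\lambda S(t)-\frac12\lambda^2V(t)\{1+O(|\lambda|)\}$. The maximizer $\widehat\lambda_t$ is therefore $O(u\ell/\sqrt T)$, and
$$R(t)=\frac{S(t)}{\sqrt{V(t)}}\{1+O(u\ell/\sqrt T)\}.$$
This proves the first bound in (7).

Strong concavity also gives $|\widehat\lambda_t|\le\frac32|R(t)|/\sqrt{V(t)}$. The map $t\mapsto\Lambda_t(\lambda)$ is $2n|\lambda|$-Lipschitz. If $|R(t)|\ge|R(t')|$, it follows that
$$R(t)^2-R(t')^2\le\frac{6n|R(t)|}{\sqrt{V(t)}}|t-t'|\le C\sqrt T\,|R(t)|\,|t-t'|.$$
Thus $|R|$ is $C\sqrt T$-Lipschitz. A change of sign passes through a zero of $S$, where $R=0$. The same bound therefore holds for $R$. □

### 5.2 Extrapolation to the modified diffusion mean

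*Proof of Corollary 2.6.* Constants here may depend on the fixed model. Consider the chain with step $s=K\eta$ and averaged innovation, allowing also $K=1$. Denote its kernel and invariant law by $P_K$ and $\rho_K$. Its noise covariance is $s(\delta I+\eta\Sigma)$, so its modified generator is $L_\eta$ for every $K$.

Strong dissipativity and additive noise make the spatial derivatives of the diffusion flow, of orders one through eight, decay exponentially. Hence the solution $f_\eta$ of $L_\eta f_\eta=h-\theta_\eta$ has bounded derivatives of these orders, uniformly in $\eta$. The one-step expansion in [Sun26, Proposition 3.3] states that
$$P_Kf_\eta-f_\eta=sL_\eta f_\eta+s^2a_\eta+O\bigl(s^3(1+|x|^3)\bigr),$$
where
$$a_\eta=\tfrac12D^2f_\eta[b,b]+\tfrac\delta2\,b\cdot\nabla\Delta f_\eta+\tfrac{\delta^2}8\Delta^2f_\eta.$$
All moments of $\rho_K$ are uniformly bounded, by the proof of Lemma 3.1. Integration gives $\rho_Kh=\theta_\eta-s\rho_Ka_\eta+O(s^2)$.

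The function $a_\eta$ has four derivatives of polynomial growth. By the same flow bounds, so does the solution $F$ of $L_\eta F=a_\eta-\pi_\eta a_\eta$. Taylor's formula gives $P_KF-F=sL_\eta F+O(s^2(1+|x|)^C)$. Hence $\rho_Ka_\eta=\pi_\eta a_\eta+O(s)$, and
$$\theta^*:=\frac{K\rho_1h-\rho_Kh}{K-1}=\theta_\eta+O(K\eta^2).$$

The proof of Theorem 2.4 uses only Lemmas 3.1 and 3.2. Their conclusions pass to a bounded linear combination of two independent chains, with Fubini's theorem for Lemma 3.2. Thus (6) and (7) hold for $R^*$, with center $\theta^*$ and a variance per unit time between $\sigma^2$ and $\sigma^2(1+C/K)$.

By (7) with $u=r$, we have $|R^*(\theta_\eta)-R^*(\theta^*)|=o(1/r)$ outside an event of probability $o(\overline\Phi(r))$. Such a shift changes $\overline\Phi(x)$ by a factor $1+o(1)$ uniformly on $[0,r]$. Now apply (6), using the opposite tail when a shifted threshold is negative. □

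## 6 Relative calibration forces a linear response

Work in the setting of Theorem 2.7, and suppose for a contradiction that
$$\mathbb E\varphi\le\alpha\exp(T^{3/4})\qquad\text{for every model in }\mathcal N_d. \tag{11}$$
All constants in Sections 6 and 7 are absolute.

We use the following *reference drifts* and *test functions*. For $d=1$, the drift is $b(y)=-y$, and the test functions are translates of a fixed smooth bump. For $d=2$, put $\chi(y)=(1+y^2)^{-1}$ and
$$b_{z,a}(y,u)=\bigl(-y,\ -u+2|z|\,\chi(y+a)\sin(u+\arg z)\bigr),\qquad z\in\mathbb C,\ |z|\le\tfrac18,\ a\in\mathbb R. \tag{12}$$
The test functions are $\cos u$ and $\sin u$. Since $|\chi'|\le\chi\le1$, every reference drift satisfies $\|Db+I\|\le1/4$. Its derivatives of each positive order are bounded uniformly in $z,a$.

Under every reference drift, the output is the same autoregression,
$$Y_{k+1}=(1-\eta)Y_k+\sqrt\eta\,\xi^1_{k+1},\qquad Y_0=0.$$
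Define $d\mathbb Q=\alpha^{-1}\varphi\,d\mathbb P$ and
$$\lambda=T^{-1}\mathbb E_{\mathbb Q}\sum_{k=1}^m\sqrt\eta\,\xi_k^1.$$
The number $\lambda$ does not depend on $z,a$. Since $d\mathbb Q/d\mathbb P\le e^T$, Jensen's inequality gives, for any variable $N$ and $s>0$,
$$\mathbb E_{\mathbb Q}N\le s^{-1}\bigl(T+\log\mathbb Ee^{sN}\bigr). \tag{13}$$
With $s=1$ this gives $|\lambda|\le3/2$. Here $|X_m|$ has bounded mean and proxy, so $s=\sqrt T$ gives $\mathbb E_{\mathbb Q}|X_m|\le C\sqrt T$. Summing the recursion for $Y$ then yields
$$\lambda=\mathbb E_{\mathbb Q}\bar h+O(T^{-1/2}). \tag{14}$$

**Lemma 6.1** (Forced linear response)**.** Assume (11). For a reference drift $b$, let $\rho^t$ be the invariant law of the chain with drift $b+te_1$. For each test function $f$, the map $t\mapsto\rho^tf$ has a uniformly bounded derivative at zero, and
$$\left|\frac1m\sum_{k<m}\mathbb E_{\mathbb Q}f(X_k)-\rho f-\lambda\,\partial_t\rho^tf\big|_{t=0}\right|\le CT^{-1/8}. \tag{15}$$

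*Proof.* *The discrete Poisson equation.* Put $F=\eta\sum_{k\ge0}(P^kf-\rho f)$, so that $F-PF=\eta(f-\rho f)$. The derivative of $X_k$ in its initial state has norm at most $q^k$. For $j\ge2$, the chain rule and induction on $j$ give
$$\|D^jX_{k+1}\|\le q\|D^jX_k\|+C_j\eta q^{2k},$$
and hence $\|D^jX_k\|\le C_jq^k$. Thus $\|D^jF\|_\infty\le C_j$ for every $j\ge1$, uniformly in $\eta$.

Let $P^{(t)}$ be the kernel for $b+te_1$. Invariance gives
$$\rho^tf-\rho f=\eta^{-1}\rho^t(P^{(t)}F-PF)=t\,\rho^t(P\partial_1F)+O(t^2).$$
Contraction gives $W_1(\rho^t,\rho)\le C|t|$, where $W_1$ is the Wasserstein distance. With $v(x)=\partial_1F(\Psi(x))$, we obtain
$$\partial_t\rho^tf|_{t=0}=\rho(P\partial_1F)=\rho v+O(\sqrt\eta). \tag{16}$$

*A perturbation with the same target.* For $\epsilon=\pm T^{-1/8}$ and $|\gamma|\le\|v\|_\infty$, consider the drift
$$b+\epsilon(v-\gamma)e_1,$$
with invariant law $\rho_{\epsilon,\gamma}$. Contraction shows that this law is $W_1$-continuous in $\gamma$ and lies within $C|\epsilon|$ of $\rho$. The intermediate value theorem supplies $\gamma=\rho_{\epsilon,\gamma}v$, and then $|\gamma-\rho v|\le C|\epsilon|$. The drift has invariant mean zero. Its first coordinate therefore gives $\theta=\epsilon(\rho_{\epsilon,\gamma}v-\gamma)=0$.

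The Jacobian of the new drift is within $1/2$ of $-I$. Summing its first coordinate equation, and applying Lemma 3.1 to $v$, gives $\sigma\ge1-C|\epsilon|$. We fix $B_j$ as the sum of the uniform bounds for the $j$th derivatives of $b$ and $v$. The perturbed model then belongs to $\mathcal N_d$.

Its log likelihood ratio on the full path is
$$\epsilon\sqrt\eta\sum_{k<m}(v(X_k)-\gamma)\xi_{k+1}^1-\frac{\epsilon^2\eta}2\sum_{k<m}(v(X_k)-\gamma)^2.$$
Put $S_v=T^{-1}\mathbb E_{\mathbb Q}\sum_{k<m}\sqrt\eta\,v(X_k)\xi^1_{k+1}$. The ratio of the perturbed level to $\alpha$ is the $\mathbb Q$-expectation of the likelihood ratio. Jensen's inequality and (11) give
$$T^{3/4}\ge\epsilon T(S_v-\lambda\rho v)-C\epsilon^2T.$$
Using both signs of $\epsilon$, we conclude that
$$|S_v-\lambda\rho v|\le CT^{-1/8}. \tag{17}$$

For the target $\theta_\eta$, choose $\gamma$ from the invariant law of the perturbed diffusion instead. That law is within $C\sqrt\eta\le C|\epsilon|$ of $\rho_{\epsilon,\gamma}$ in $W_1$; see the proof of [Sun26, Lemma 4.2]. So (17) is unchanged.

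*From the score to the time average.* The Poisson equation gives
$$\eta\sum_{k<m}(f(X_k)-\rho f)=F(X_0)-F(X_m)+\sum_{k<m}\bigl\{\sqrt\eta\,\nabla F(\Psi(X_k))\cdot\xi_{k+1}+e_{k+1}\bigr\}.$$
The $e_{k+1}$ are $\mathbb P$-martingale differences with $|e_{k+1}|\le C\eta(1+|\xi_{k+1}|^2)$. Hence $\mathbb E\exp\{\pm\eta^{-1/2}\sum e_k\}\le e^{CT}$, and (13) gives $|\mathbb E_{\mathbb Q}\sum e_k|\le C\sqrt\eta\,T$. The endpoint term has $\mathbb Q$-mean $O(\sqrt T)$.

When $d=2$, the density of $\mathbb Q$ depends only on $\xi^1$. The sequence $\xi^2$ therefore keeps its law and remains independent of $\xi^1$, so its terms have $\mathbb Q$-mean zero. The terms in $\xi^1$ have mean $TS_v$. Divide by $T$ and use (16), (17) and $\sqrt\eta\le T^{-1/8}$. □

The error in (15) contains no term of order $\lambda^2$, even when $\lambda$ is as large as $1/\log T$.

## 7 A hidden coordinate and the positivity obstruction

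### 7.1 Nonnegative coefficients of the conditional mean

Write $X_k=(Y_k,U_k)$ for the chain with drift (12).

**Lemma 7.1** (Fourier expansion)**.** For $k\le m$ there are real functions $C^k_{j,l}(a)$ of the path $Y$ and the shift $a$, independent of $z$, such that
$$\mathbb E[e^{iU_k}\mid Y]=\sum_{j,l\ge0}C^k_{j,l}(a)\,z^j(-\bar z)^l,\qquad C^k_{j,0}(a)\ge0,\qquad \sum_{j,l}|C^k_{j,l}(a)|\,8^{-j-l}\le2. \tag{18}$$
Put $p_j(a)=\mathbb EC^m_{j,0}(a)$. There are positive absolute constants $c_1,C_1,a_*$ such that
$$p_j(0)\ge c_1^j,\qquad p_j(a_*)\le C_1c_1^je^{-2j},\qquad 1\le j\le T/2. \tag{19}$$

*Proof.* Write $w=-\bar z$ and $\chi_k=\chi(Y_k+a)$. For each real frequency $p$,
$$\mathbb E[e^{ipU_{k+1}}\mid Y,U_0,\dots,U_k]=e^{-\eta p^2/2}\sum_{j,l\ge0}\frac{(\eta p\chi_k)^{j+l}}{j!\,l!}z^jw^l\,e^{i\{(1-\eta)p+j-l\}U_k}. \tag{20}$$
Iterate backwards from frequency $1$ until $U_0=0$. This expresses the conditional mean as a sum over paths of frequencies. A path that contributes no power of $w$ has only positive frequencies, and hence positive weight. This proves $C^k_{j,0}\ge0$.

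*Absolute convergence.* Replace $z,w$ by nonnegative numbers with sum $\Gamma$. After $s$ backward steps, let $M_s$ be the total absolute weight. Let $N_s$ be the same sum with each path multiplied by the absolute value of its current frequency. Thus $M_0=N_0=1$.

One step from frequency $p$ has total absolute weight
$$e^{-\eta p^2/2+\eta|p|\chi\Gamma}\le1+\eta|p|\Gamma e^{\Gamma^2/2},$$
where $\chi$ is its current coefficient. With the new absolute frequency included, the total is at most
$$e^{-\eta p^2/2+\eta|p|\chi\Gamma}\,|p|\,(1-\eta+\eta\chi\Gamma)\le|p|\exp\{-\eta+\eta(\Gamma+\Gamma^2/2)\chi\}.$$
These inequalities give recursions for $M_s$ and $N_s$. Iterating them yields
$$M_k\le1+\Gamma e^{\Gamma^2/2}\,\eta\sum_{s<k}\exp\Big\{-s\eta+(\Gamma+\Gamma^2/2)\,\eta\sum_{i=1}^s\chi_{k-i}\Big\}. \tag{21}$$
For $\Gamma=1/4$, the bound $\chi\le1$ gives $M_k\le2$. This justifies the rearrangements and proves (18).

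*The lower bound.* Retain the paths with exactly $j$ unit upward jumps, at backward steps $s_1<\dots<s_j$, where $s_0=0$ and $1\le\eta(s_i-s_{i-1})\le2$. Each spacing has at least $1/(2\eta)$ choices.

Immediately after a jump, the frequency lies in $[1,2]$. Immediately before one, it is at least $(1-\eta)^{2/\eta}\ge1/16$. Each jump therefore contributes at least $\eta\chi/16$. On each of the $j+1$ stretches, the Gaussian factors in (20) have product at least $e^{-2}$.

Since $\mathbb EY_k^2\le1$, Jensen's inequality bounds the expected product of any $j$ factors $\chi(Y_k)$ below by $e^{-j}$. Thus
$$p_j(0)\ge32^{-j}e^{-2(j+1)}e^{-j}\ge c_1^j,\qquad c_1=e^{-5}/32.$$

*The upper bound.* Use (21) with $w=0$ and $z=\Gamma=e^2/c_1$. We have
$$\chi(y+a)\le\frac{2(1+y^2)}{1+a^2}.$$
Choose $a_*>0$ so that $2(\Gamma+\Gamma^2/2)/(1+a_*^2)\le1/8$.

The sequence $\sqrt\eta\,Y_k$ is a convolution of standard Gaussian variables with a kernel of total mass at most one. Any $s$ of its coordinates thus have a covariance matrix of norm at most one and trace at most $s\eta$. Diagonalization gives
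$$\mathbb E\exp\Big\{\frac\eta8\sum_{i=1}^sY_{m-i}^2\Big\}\le e^{s\eta/4}.$$
The exponential in (21) consequently has mean at most $e^{-5s\eta/8}$. Hence
$$\sum_j\Gamma^jp_j(a_*)\le C_1:=1+3\Gamma e^{\Gamma^2/2},$$
which proves (19). □

### 7.2 Extraction of one coefficient

**Lemma 7.2** (Coefficient bound)**.** Suppose $G(z)=\sum_{j,l\ge0}G_{j,l}z^j(-\bar z)^l$ satisfies $\sum|G_{j,l}|8^{-j-l}\le6$. If $|G(z)|\le\Delta\le6$ for $|z|\le1/8$, then
$$|G_{j,0}|\le24^j\sqrt{6\Delta}.$$

*Proof.* For real $|t|\le1$, the $j$th Fourier coefficient of $\phi\mapsto G(te^{i\phi}/8)$ is
$$\widehat G(t)=\sum_{l\ge0}(-1)^lG_{j+l,l}(t/8)^{j+2l}.$$
This series is holomorphic in the unit disc and continuous on its closure. It is bounded by $6$ there and by $\Delta$ on the real diameter.

In the upper half-disc, the two-constants theorem [Ran95, Section 4.3] gives $|\widehat G(t)|\le\Delta^{1-\omega(t)}6^{\omega(t)}$. Here
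$$\omega(t)=\frac2\pi\arg\frac{1+t}{1-t}$$
is the harmonic measure of the arc. For $|t|\le1/3$ we have $\omega(t)\le\frac2\pi\arctan\frac34<\frac12$. The lower half-disc is symmetric. Apply Cauchy's estimate on $|t|=1/3$. □

### 7.3 Completion of the main theorems

*Proof of Theorem 2.7.* Assume (11).

For (i), equation (14) gives $\lambda\ge C_0/(2\log T)$. Let $\mu_z(a)$ be the invariant mean of $e^{iu}$ under $b_{z,a}$, and put
$$\nu_z(a)=\frac1m\sum_{k<m}\mathbb E_{\mathbb Q}e^{iU_k}.$$
Adding $te_1$ to the drift translates the stationary process $Y$ by $t$. Its effect on $U$ is therefore to replace $a$ by $a+t$. Lemma 6.1 shows that $\mu_z$ has a bounded derivative and that
$$|\mu_z(a)+\lambda\mu_z'(a)-\nu_z(a)|\le CT^{-1/8}.$$

Multiply by $\lambda^{-1}e^{(a-a_*)/\lambda}$ and integrate over $[0,a_*]$. By contraction, $\mu_z(a)$ differs from $\mathbb E_{z,a}e^{iU_m}$ by at most $Ce^{-cT}$. Hence the function
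$$G(z)=\mathbb E_{z,a_*}e^{iU_m}-e^{-a_*/\lambda}\,\mathbb E_{z,0}e^{iU_m}-\int_0^{a_*}\lambda^{-1}e^{(a-a_*)/\lambda}\nu_z(a)\,da$$
satisfies $|G(z)|\le CT^{-1/8}$ for $|z|\le1/8$.

The conditional law of $U$ given $Y$ is the same under $\mathbb P$ and $\mathbb Q$. Thus (18) expands all three terms of $G$, with total coefficient norm at most $6$. Lemma 7.2 gives
$$|G_{j,0}|\le C\,24^jT^{-1/16}. \tag{22}$$

The coefficient of $z^j$ in $\nu_z(a)$ is nonnegative, because $\mathbb Q$ is a positive measure. Take $j=\lceil a_*/\lambda+\log(2C_1)\rceil$. Then $j\le T/2$, and (19) gives
$$G_{j,0}\le p_j(a_*)-e^{-a_*/\lambda}p_j(0)\le-\tfrac12(c_1/e)^j.$$
Together with (22), this implies $(24e/c_1)^j\ge cT^{1/16}$. But $j\le(2a_*/C_0)\log T+C$. For a large absolute $C_0$, these bounds are incompatible.

For (ii), equation (14) gives $\lambda\ge C_0/(2\sqrt{\log T})$. Here $\rho^t=N(t,v_\eta)$, with $v_\eta=1/(2-\eta)\in[1/2,1]$. Take the translate of a fixed nonzero nonnegative bump that is supported in $[-1-2/\lambda,-2/\lambda]$. Then
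$$\rho f+\lambda\,\partial_t\rho^tf|_{t=0}=\int f(y)\Big(1+\frac{\lambda y}{v_\eta}\Big)\rho(dy)\le-\rho f\le-ce^{-(1+2/\lambda)^2}.$$
The time average in (15) is nonnegative. Therefore $e^{-(1+2/\lambda)^2}\le CT^{-1/8}$, which is false for large $C_0$. □

*Proof of Theorem 2.3.* For (i), take $g\asymp\log T$ in (4), with $\ell/g$ a large fixed integer. Put $r=c'\sqrt T/\ell$. These constants can be chosen so that $C\varepsilon_r\le1/2$ in (7). Since $e^{-r^2}=o(\overline\Phi(r))$, condition (3) follows. The error in (6) is $O((\log T)^{-1/2})$ on $[0,r]$, which gives (2).

For (ii), suppose that $R$ has Gaussian radius $r$. Let $\varphi$ be the conditional probability, given the output, that $R(0)>r$. By (2), $\alpha\sim\overline\Phi(r)$, and so $\alpha\ge e^{-T}$.

Under $\mathbb E_0$ we have $\sigma=1$, and $W=W(0)$ is centered Gaussian with variance at most one. By (3), the event $E=\{|R(0)-W|>r/2\}$ has probability $o(\alpha)$. Consequently
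$$\mathbb E_0[|W|;E]\le2r\,\mathbb P_0(E)+\mathbb E_0[|W|;|W|>2r]=o(r\alpha).$$
Off $E$, the inequality $R(0)>r$ implies $W>r/2$. Hence $\mathbb E_0[\varphi\bar h]\ge\alpha r/(3\sqrt T)$ eventually. If $r\ge3C_0\sqrt T/\log T$, Theorem 2.7(i) contradicts the uniformity in (2).

For the models in $\mathcal N_1$, the output is the state. The same argument with Theorem 2.7(ii) proves (iii). □

## 8 Scope of the results

Theorem 2.3 determines the order of the optimal radius, but not its constant. The converse concerns uniformity over a class with fixed derivative envelopes. The unfavorable model depends on the statistic, on $\eta$ and on $T$. It does not apply to procedures that also read the gradient samples or query the drift, such as the one in [Sun26].

The drifts (12) are generally not gradients, as the assumptions of [Sun26] permit. If only gradient drifts are allowed, or if the full state is observed, our results place the optimal radius between $c\sqrt T/\log T$ and $C\sqrt{T/\log T}$. We do not determine it in those two settings.

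The positive results use a Lipschitz observable and nondegenerate Gaussian thermal noise. The theorem of [Jir26] has a smaller radius, but it treats a studentized mean and needs only a moment of order greater than three.
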